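\documentclass[reqno]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\J}{\mathcal J}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\OO}{\mathcal O}

\begin{document}

\title[Nonconvergence of sparse optimal controls]{Nonconvergence of sparse optimal controls for the three-dimensional viscous Camassa--Holm equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study quadratic velocity tracking for the viscous Camassa--Holm equations in a smooth bounded domain, with zero initial velocity, symmetric box constraints, a Tikhonov term and any one of three sparsity terms. We construct a square integrable target for which the non-sparse problem has a prescribed finite number (at least two) of global solutions, all satisfying the strong second-order sufficient condition, while the sparse global solutions approach each of them along a subsequence as the sparsity parameter $\kappa$ tends to zero. Hence no choice of optimal controls converges. Given any tolerance of order $o(\kappa^2)$, the target can be chosen so that controls optimal within that tolerance cannot converge either. This order is sharp.
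\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\Omega\subset\mathbb R^3$ is a bounded domain of class $C^\infty$, the numbers $\alpha,\nu,\gamma,b,T$ are positive, and $Q=\Omega\times(0,T)$. Given a target $y_d\in L^2(Q)^3$ and $\kappa\ge0$, problem $(\mathbf P_\kappa)$ is to minimize
\[
\J_\kappa(u)=\J(u)+\kappa j(u),\qquad \J(u)=\frac12\|y-y_d\|_{L^2(Q)^3}^2+\frac\gamma2\|u\|_{L^2(Q)^3}^2,
\]
over $U=\{u\in L^2(Q)^3:|u_i|\le b\text{ a.e.},\ i=1,2,3\}$. The velocity $y$ solves the viscous Camassa--Holm equations
\begin{equation}\label{pde}
\begin{cases}
\partial_t(y-\alpha^2\Delta y)+\nu(Ay-\alpha^2\Delta Ay)+\nabla p=y\times\curl(y-\alpha^2\Delta y)+u,\\
\nabla\cdot y=0,\qquad y=Ay=0\ \text{ on }\partial\Omega,\qquad y(0)=0,
\end{cases}
\end{equation}
where $A$ is the Stokes operator. With $|\cdot|_2$ the Euclidean length, $j$ is one of
\begin{gather*}
j_1(u)=\iint_Q|u|_2\,dxdt,\qquad j_2(u)=\Big[\int_0^T\Big(\int_\Omega|u|_2\,dx\Big)^2dt\Big]^{1/2},\\
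j_3(u)=\int_\Omega\Big(\int_0^T|u|_2^2\,dt\Big)^{1/2}dx.
\end{gather*}
The componentwise versions $\sum_ij_k(u_i)$ are allowed as well. We write $(\mathbf P)$ for the non-sparse problem $(\mathbf P_0)$.

System \eqref{pde}, also called the LANS-$\alpha$ model, is a filtered version of the Navier--Stokes equations. Its global well-posedness is treated in \cite{FHT} for periodic flows and in \cite{CPS,MS} for bounded domains. The $L^1$ cost was proposed in \cite{St} as a tool for placing actuators, and the three functionals above are analyzed together in \cite{CHW}.

Giang \cite{G} recently studied the limit $\kappa\to0$ for \eqref{pde}, for a class of costs that contains $\J$. By Theorem 6.1 there, global solutions of $(\mathbf P_\kappa)$ converge \emph{along subsequences} to global solutions of $(\mathbf P)$. By Theorems 6.2 and 6.3, a solution of $(\mathbf P)$ that satisfies the second-order sufficient condition is the limit of \emph{local} solutions of $(\mathbf P_\kappa)$, at the rate $\kappa$ for $j_1,j_3$ and $\kappa^{2/3}$ for $j_2$. We ask whether the two qualifications can be removed: is at least one solution of $(\mathbf P)$ the limit of a whole family of global solutions of $(\mathbf P_\kappa)$?

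The answer is yes if a single solution of $(\mathbf P)$ has the least value of $j$. This covers linear state equations, for which we refer to \cite{St,WW}. It is also yes for every fully discrete version with semialgebraic cost and constraints, whatever the number of solutions. Indeed, the solutions can then be selected along a bounded semialgebraic curve, and such a curve has one-sided limits \cite{vdD}.

We show that for \eqref{pde} the answer is no, even under the strong second-order condition. For every $n\ge1$, Theorem \ref{main} gives a target for which $(\mathbf P)$ has exactly $n+1$ global solutions, all satisfying this condition, and each of them is a cluster point of \emph{every} family of global solutions of $(\mathbf P_\kappa)$. Moreover, given any tolerance $e(\kappa)=o(\kappa^2)$, the target can be chosen so that the same holds for all controls whose cost is within $e(\kappa)$ of the minimum. Conversely, if all solutions of $(\mathbf P)$ satisfy the second-order condition, some family of $o(\kappa^2)$-optimal controls converges (Proposition \ref{upper}). Our target is specially constructed, and we claim only that it belongs to $L^2(Q)^3$. For smooth targets we obtain arbitrarily many jumps of the optimal control (Corollary \ref{jumps}), but we do not decide whether infinitely many can occur.

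The closest earlier results concern nonuniqueness. Pighin \cite{P} constructed targets with at least two global solutions for semilinear elliptic equations. Christof and Hafemeyer \cite{CH} proved, for general non-affine weakly continuous control-to-state maps, that there is no selection of solutions continuous in the pair of desired state and desired control. They approach a point of nonuniqueness along two segments, on each of which the solution is constant. Here the data are fixed, and the limit fails to exist along a single half-line. The idea of favouring competing minima in turn on ever finer scales comes from examples of nonconvergent Gibbs measures at zero temperature \cite{ER,ChH}; see also \cite{BP} for pathological paths in smooth convex optimization. In those works the energy is designed for the purpose. In our problem the equation and the form of the cost are given, and only the target is free.

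Section 2 collects the analytic tools. In Section 3 we produce $n+1$ optimal solutions for a problem whose controls act on a small set. In Section 4 we return to $U$ and make $\J$ and $j$ agree exactly at these solutions. We also arrange that each solution touches the upper bound, with zero multiplier, on a set of its own. Section 5 shows that an arbitrarily small change of the target on this set changes the $\kappa^2$-coefficient of the local optimal value by a definite amount. Section 6 repeats this operation infinitely often.

\section{Preliminaries}

\subsection{Function spaces and the nonlinear term}
We regard vector fields as scalar functions on $\widehat\Omega=\Omega\times\{1,2,3\}$ or on $\widehat Q=\widehat\Omega\times(0,T)$. Absolute values, signs and level sets are understood in this sense. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2=L^2(\widehat Q)$, and $\Pi$ for the pointwise projection onto $[-b,b]$.

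Let $\mathcal V$ be the space of solenoidal test fields, $H$ its closure in $L^2(\Omega)^3$, and $P$ the Leray projection. Put $M=I+\alpha^2A$ and $V^s=D(A^{s/2})$. For $s=1,\dots,4$ the norm of $V^s$ is equivalent to the $H^s$ norm \cite{CF}. We use the spaces
\begin{gather*}
X=L^2(0,T;V^3),\qquad W=C([0,T];V^2)\cap L^4(0,T;V^3),\\
Y=L^2(0,T;V^4)\cap H^1(0,T;V^2),\qquad Z=\{p\in Y:p(T)=0\}.
\end{gather*}
We have $Y\hookrightarrow C([0,T];V^3)$ and $W\hookrightarrow C(\overline Q)^3$. The embedding $Y\hookrightarrow W$ is compact by \cite{Si}.

Define $Ly=My_t+\nu AMy$, $L^*p=-Mp_t+\nu AMp$ and
\begin{align*}
B(y,z)&=-\tfrac12P(y\times\curl Mz+z\times\curl My),\\
B^*(y)\lambda&=M\curl(y\times\lambda)+P(\lambda\times\curl My).
\end{align*}
For $y,\lambda\in V^3$ the field $\curl(y\times\lambda)=(\lambda\cdot\nabla)y-(y\cdot\nabla)\lambda$ lies in $H^2$, is solenoidal and has zero trace. It therefore belongs to $V^2$, and integration by parts gives $(B^*(y)\lambda,z)_H=2(B(y,z),\lambda)_H$. Also,
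\begin{equation}\label{bil}
\|B(y,z)\|_H+\|B^*(y)z\|_H\le C\|y\|_{V^3}\|z\|_{V^3}.
\end{equation}
After projection, \eqref{pde} reads $Ly+B(y,y)=Pu$, $y(0)=0$.

\subsection{The control-to-state mapping and the objective functional}
\begin{lemma}\label{wp}
\textup{(i)} Let $\mathcal K\in C([0,T];\mathcal L(V^3,H))$ and $f\in L^2(0,T;H)$. The problems $Lz+\mathcal Kz=f$, $z(0)=0$, and $L^*p+\mathcal Kp=f$, $p(T)=0$, have unique solutions in $Y$. Their norms are at most $C\|f\|$, uniformly for bounded $\mathcal K$.

\textup{(ii)} For $u\in L^2$, \eqref{pde} has a unique solution $S(u)\in Y$. The map $S:L^2\to Y$ is smooth, and it and its derivatives are bounded on bounded sets. If $u_k\rightharpoonup u$, then $S(u_k)\to S(u)$ in $W$.
\end{lemma}
\begin{proof}
For (i), test the Galerkin equations with $A^2z$ or $A^2p$ and apply Gronwall's lemma. For (ii), testing with $y$ gives a bound in $L^2(0,T;V^2)$, because $(B(y,y),y)_H=0$. Since $\|B(y,y)\|_H\le C\|y\|_{V^2}\|y\|_{V^3}$, testing with $A^2y$ then gives a bound in $Y$. Uniqueness, smoothness and the bounds on derivatives follow from (i), \eqref{bil} and the implicit function theorem. The last assertion follows from the compactness of $Y\hookrightarrow W$.
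\end{proof}

Put $\B(u)=B(S(u),S(u))$, which is bounded in $L^\infty(0,T;H)$ for $u\in U$. For $\Lambda\in X$ let
\begin{equation}\label{JL}
J_\Lambda(u)=\frac\gamma2\|u\|^2+\frac12\|S(u)\|^2+(\Lambda,u-\B(u)).
\end{equation}
If $\Lambda\in Z$, the last term equals $(L^*\Lambda,S(u))$. Hence
\begin{equation}\label{target}
\J=J_\Lambda+\tfrac12\|y_d\|^2\quad\text{whenever }\Lambda\in Z\text{ and }Py_d=-L^*\Lambda .
\end{equation}
Every target has such a $\Lambda$, and we shall construct $\Lambda$ rather than $y_d$.

The $L^2$ gradient of $J_\Lambda$ is $\gamma u+\Lambda+N(\Lambda,u)$, where $p=N(\Lambda,u)\in Z$ solves
\begin{equation}\label{adj}
L^*p+B^*(y)p=y-B^*(y)\Lambda,\qquad y=S(u).
\end{equation}
By Lemma \ref{wp} and \eqref{bil}, the map $N:X\times L^2\to Z$ is smooth and affine in $\Lambda$. For $u,u'\in U$ it satisfies
\begin{gather}
\|N(\Lambda,u)\|_Y+\|N_u(\Lambda,u)\|_{\mathcal L(L^2,Y)}\le C(1+\|\Lambda\|_X),\label{N1}\\
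\|N(\Lambda,u)-N(\Lambda',u)\|_Y\le C\|\Lambda-\Lambda'\|_X,\label{N2}\\
\|N(\Lambda,u)-N(\Lambda,u')\|_Y\le C(1+\|\Lambda\|_{L^4(0,T;V^3)})\|S(u)-S(u')\|_W.\label{N3}
\end{gather}

\begin{lemma}\label{comp}
Let $U'\subset U$ be nonempty, closed and convex. Every minimizing sequence of $J_\Lambda$ in $U'$ has a subsequence converging in norm to a minimizer.
\end{lemma}
\begin{proof}
The functional $J_\Lambda-\frac\gamma2\|\cdot\|^2$ is weakly continuous on $U$. So a weak limit of a subsequence is a minimizer, and the norms converge along that subsequence.
\end{proof}

The next lemma says that the nonlinear term does not feel a rapidly oscillating part of $\Lambda$. For $\Xi\in X$, let $[\Xi]$ be the supremum over $u\in U$ of
\[
|(\Xi,\B(u))|+\|N(\Xi,u)-N(0,u)\|_W+\|N_u(\Xi,u)-N_u(0,u)\|_{\mathcal L(L^2,W)}.
\]

\begin{lemma}\label{osc}
If $\Xi_k\rightharpoonup0$ in $X$, then $[\Xi_k]\to0$.
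\end{lemma}
\begin{proof}
For $u\in U$ and $\|v\|,\|v'\|\le1$, the fields $\B(u)$, $\B'(u)v$ and $\B''(u)(v,v')$ are sums of terms $B(y,z)$ with $y,z$ bounded in $Y$. They lie in a compact subset of $L^2$, on which $(\Xi_k,\cdot)\to0$ uniformly. Since $N(\Xi,\cdot)-N(0,\cdot)$ is the gradient of $-(\Xi,\B(\cdot))$, this proves the claim with $L^2$ in place of $W$. With $Y$ in place of $W$ the quantities are bounded, by \eqref{N1}. Ehrling's lemma concludes the proof.
\end{proof}

\subsection{The sparsity functionals}
Each $j$ is a continuous norm on $L^2$. It depends only on $|u|$ and is invariant under measure preserving rearrangements of time. A local minimizer of $J_\Lambda+\kappa j$ in $U$ satisfies
\begin{equation}\label{foc}
u=\Pi\big(-\gamma^{-1}(\Lambda+N(\Lambda,u)+\kappa\zeta)\big)\quad\text{for some }\zeta\in\partial j(u).
\end{equation}
For $u\not\equiv0$ the subgradients are as follows (see \cite{CHW}). For $j_1$ we have $|\zeta|_2\le1$, and $\zeta=u/|u|_2$ where $|u|_2\ne0$. For $j_2$, such a field is multiplied by $j_2(u)^{-1}\int_\Omega|u(t)|_2\,dx$. For $j_3$ we have $\|\zeta(x,\cdot)\|_{L^2(0,T)}\le1$, and $\zeta=u/\|u(x,\cdot)\|_{L^2(0,T)}$ where the denominator is nonzero. In the componentwise versions these formulas apply to each $u_i$.

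\begin{lemma}\label{sub}
\textup{(i)} If $u\ne0$ a.e.\ in $\widehat Q$, then $\partial j(u)$ has a single element $\zeta$. If moreover $u_k\to u$ in $L^2$ and $\zeta_k\in\partial j(u_k)$, then $\zeta_k\to\zeta$ in $L^2$.

\textup{(ii)} There are positive constants $z_-\le z_+$ and $C$, depending only on $b,|\Omega|,T$, with the following property. Let $u\in U$ satisfy $|u|=b$ outside $(\omega\times I)\cup\Sigma$, where $\omega\subset\widehat\Omega$, $|\omega|\le|\Omega|/4$, $|I|\le T/4$ and $|\Sigma|\le T|\Omega|/8$. Let $\zeta\in\partial j(u)$. Then there is a set $\Sigma'$ with $|\Sigma'|+\int_{\Sigma'}\zeta^2\le C|\Sigma|$ such that, outside $\Sigma'$,
\[
|\zeta|\le z_+,\qquad\text{and}\qquad\zeta\ge z_-\ \text{ wherever }u\ge b/5.
\]
\end{lemma}
\begin{proof}
Part (i) follows from the formulas by dominated convergence. In (ii), take $\Sigma'=\emptyset$ for $j_1$.

For $j_2$, let $\Sigma'$ consist of all points over those times at which the section of $\Sigma$ has measure greater than $|\Omega|/4$. These times have measure at most $4|\Sigma|/|\Omega|\le T/2$. At the other times $\|u_i(t)\|_{L^1}\ge b|\Omega|/2$ for each $i$. So the factor in the formula for $\zeta$ is bounded above at all times, and bounded below outside $\Sigma'$.

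For $j_3$, let $\Sigma'$ consist of all points over those $x$ at which the section of $\Sigma$ has measure greater than $T/4$. These $x$ have measure at most $4|\Sigma|/T$, and $\sum_i\int_0^T\zeta_i^2\,dt\le3$. At the other $x$ we have $b^2T/2\le\|u_i(x,\cdot)\|_{L^2(0,T)}^2\le b^2T$.
\end{proof}

\section{Existence of several optimal solutions for a restricted problem}

Fix $n\ge1$. Given disjoint closed balls $D_1,D_2\subset\Omega$ of equal volume $\mu\le|\Omega|/8$, indices $i_1,i_2\in\{1,2,3\}$ and $\epsilon\in(0,T/4)$, we write
\[
\omega_r=D_r\times\{i_r\},\quad\omega=\omega_1\cup\omega_2,\quad E=\omega\times(0,\epsilon),\quad I_l=\Big(\frac{(l-1)\epsilon}n,\frac{l\epsilon}n\Big)
\]
for $1\le l\le n$. Let $U_E=\{u\in U:u=0\text{ outside }E\}$. For $0\le m\le n$, let $w^m\in U_E$ equal $b$ on $\omega\times I_l$ for $l\le m$, and $-b$ on $\omega\times I_l$ for $l>m$. Finally, let $\varphi_1\in\mathcal V$ equal $1$ on $\omega$; such a field is obtained by cutting off vector potentials of constant fields.

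\begin{proposition}\label{base}
One can choose $\omega$, $\epsilon$, fields $g_1,\dots,g_n$ in the span of the $\mathbf 1_{I_l}\varphi_1$, and a field $\Lambda^0$ in the sum of this span and $Z$, so that the following holds with $p_0^m=N(\Lambda^0,w^m)$.
\begin{enumerate}
\item[(i)] The minimizers of $J_{\Lambda^0}$ in $U_E$ are exactly $w^0,\dots,w^n$.
\item[(ii)] A.e.\ in $E$, $-(\Lambda^0+p_0^m)\sign w^m\ge4\gamma b$, and $|p_0^m-p_0^l|\ge4\gamma b$ for $l\ne m$.
\item[(iii)] $(g_l,w^m-w^0-\B(w^m)+\B(w^0))=\delta_{lm}$ for $1\le l,m\le n$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: a nonzero kernel.} For $\xi\in\widehat\Omega$ let $\delta_\xi\in(V^2)'$ be evaluation at $\xi$, and put $z_\xi(t)=M^{-1}e^{-\nu tA}\delta_\xi$. This is continuous in $(\xi,t)$, $t>0$, with values in $V^3$. For fixed $t$ the $z_\xi(t)$ span a dense subspace of $V^3$, since a field $w$ orthogonal to all of them satisfies $A^3M^{-1}e^{-\nu tA}w=0$.

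The map $B$ is not zero. Indeed, if $w\in\mathcal V$ equals $(x_1-x_2,x_1+x_2,-2x_3)$ in a ball, then $\curl(w\times\curl Mw)=(0,0,-4)$ there. Hence $B(z_\xi(3T/4),z_{\xi'}(3T/4))\ne0$ for some $\xi,\xi'$. Taking for $\Phi\in Z$ a suitable element of $\mathcal V$ times a smooth bump near $3T/4$, supported in $(T/2,T)$, we obtain a continuous symmetric kernel
\[
\Gamma(\xi,t;\xi',t')=\int_{T/2}^T\big(\Phi(s),B(z_\xi(s-t),z_{\xi'}(s-t'))\big)_H\,ds,\qquad0\le t,t'\le T/4,
\]
that does not vanish identically at $t=t'=0$.

If $\Gamma(\xi,0;\xi,0)\ne0$ for some $\xi$, put $\xi_1=\xi_2=\xi$ and $\theta=1$. Otherwise choose $\xi_1,\xi_2$ with $\Gamma(\xi_1,0;\xi_2,0)\ne0$ and put $\theta=0$. Multiply $\Phi$ by a constant so that $\Gamma(\xi_1,0;\xi_2,0)=1$. Given $\beta>0$, place $\omega_r$ so close to $\xi_r$ that, for $\xi\in\omega_r$, $\xi'\in\omega_{r'}$ and small $t,t'$, the kernel is within $\beta$ of $\theta$ if $r=r'$, and within $\beta$ of $1$ if $r\ne r'$.

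We take $\beta$ small first and $\epsilon$ small afterwards. Below, the constants in $O(\beta)$ depend only on $n$, while those in front of powers of $\epsilon$ may depend on $\omega$.

\textbf{Step 2: a finite-dimensional model.} Put $\sigma_m=-1+2m/n$. For $a=(a_{rl})\in[-1/n,1/n]^{2\times n}$ let $\bar a_r=\sum_la_{rl}$ and
\[
F(a)=(1+\theta)\sum_{r=1}^2\Big[\sum_{l=1}^n(\sigma_{l-1}+\sigma_l)a_{rl}-\bar a_r^2\Big]+(\bar a_1-\bar a_2)^2.
\]
The coefficients $\sigma_{l-1}+\sigma_l$ increase strictly with $l$. So, for fixed $\bar a_r$, the inner sum is least precisely when the $a_{rl}$ are raised from $-1/n$ to $1/n$ in the order of $l$. Its least value is $f(\bar a_r)-1$, where $f$ is the piecewise linear interpolant of $\sigma\mapsto\sigma^2$ at the nodes $\sigma_m$. Since $f(\sigma)>\sigma^2$ between the nodes, $F$ has exactly $n+1$ minimizers. They are $a(w^0),\dots,a(w^n)$, where
\[
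a_{rl}(u)=\frac1\eta\int_{\omega_r\times I_l}u,\qquad\eta=b\mu\epsilon .
\]

\textbf{Step 3: comparison with the model.} For $d\in[-1,1]^n$ put
\[
\Lambda(d)=\eta^{-2}\Phi+\sum_l\big((1+\theta)(\sigma_{l-1}+\sigma_l)+d_l\big)f_l,\qquad f_l=\eta^{-1}\mathbf 1_{I_l}\varphi_1.
\]
Let $u\in U_E$ and $y=S(u)$, and let $z$ solve $Lz=Pu$, $z(0)=0$. Duhamel's formula gives $\|z(t)\|_{V^2}\le C\epsilon$ and $\|z(t)\|_{V^3}\le C\epsilon(t+\epsilon)^{-1/2}$, so $\|z\|_W\le C\epsilon^{3/4}$. From $L(y-z)+B(y+z,y-z)=-B(z,z)$ we get $\|y-z\|_Y\le C\epsilon^{3/2}$. Consequently
\[
(f_l,\B(u))=O(\epsilon),\qquad\eta^{-2}(\Phi,\B(u)-B(z,z))=O(\epsilon^{1/4}).
\]
Moreover $(\Phi,u)=0$ and
\[
\eta^{-2}(\Phi,B(z,z))=\eta^{-2}\int_E\int_E\Gamma\,u\otimes u=\theta(\bar a_1^2+\bar a_2^2)+2\bar a_1\bar a_2+O(\beta),
\]
where $a=a(u)$. Therefore
\begin{equation}\label{model}
J_{\Lambda(d)}(u)=F(a)+\sum_ld_l(a_{1l}+a_{2l})+O(\beta)+O(\epsilon^{1/4}).
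\end{equation}

Let $p=N(\Lambda(d),u)$. Estimate \eqref{N3} with $u'=0$ gives $\|p\|_Y=O(\epsilon^{-5/4})$. Then \eqref{adj} gives $L^*p=-\eta^{-2}B^*(z)\Phi+O(\epsilon^{-1/2})$ in $L^2$. The solution in $Z$ of $L^*p'=B^*(z)\Phi$ is the gradient of $u\mapsto(\Phi,B(z,z))$, so it equals $2\int_E\Gamma u$ on $E$. Thus, uniformly on $\omega_r\times I_l$,
\begin{equation}\label{grad}
\eta(\Lambda(d)+p)=(1+\theta)(\sigma_{l-1}+\sigma_l)+d_l-2(\theta\bar a_r+\bar a_{3-r})+O(\beta)+O(\epsilon^{1/2}).
\end{equation}

\textbf{Step 4: conclusion.} Take $\epsilon$ so small that the $\epsilon$-errors in \eqref{model} and \eqref{grad} are at most $\beta$. The map $d\mapsto(J_{\Lambda(d)}(w^l)-J_{\Lambda(d)}(w^{l-1}))_{l=1}^n$ is affine, with linear part $\frac4nI+O(\epsilon)$ and constant part $O(\beta)$. The invertibility of the linear part gives (iii). The map vanishes at some $d=O(\beta)$, and we set $\Lambda^0=\Lambda(d)$.

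Let $u$ minimize $J_{\Lambda^0}$ in $U_E$. By \eqref{model}, $F(a(u))\le\min F+O(\beta)$, so $a(u)$ is close to some $a(w^m)$. For small $\beta$, the right side of \eqref{grad} is then within $1/n$ of
\[
(1+\theta)(\sigma_{l-1}+\sigma_l-2\sigma_m)=\tfrac2n(1+\theta)(2l-1-2m).
\]
The same holds for $u=w^m$. We may assume $1/(n\eta)\ge4\gamma b$. This gives (ii), and the optimality condition $u=\Pi(-(\Lambda^0+p)/\gamma)$ on $E$ forces $u=w^m$. As all the $w^m$ have the same cost, (i) follows.
\end{proof}

We fix these objects for the rest of the paper.

\begin{lemma}\label{field}
Let $I\subset[0,T)$ be a nonempty finite union of closed intervals. There is a field in $Z$ that vanishes on $\omega\times I$ and is nonzero a.e.\ in the rest of $\widehat Q$.
\end{lemma}
\begin{proof}
Fill $D_1$, $D_2$ and $\Omega\setminus(D_1\cup D_2)$, up to null sets, with disjoint closed balls. On a ball with centre $x_0$ take the solenoidal field $\mathbf a\times(x-x_0)$ times a smooth radial bump that is positive exactly in the open ball. Here $\mathbf a$ is the $i_r$-th unit vector for balls in $D_r$, and $\mathbf a=(1,1,1)$ for the others. With small positive weights these fields sum in $V^4$ to a field $\varphi_0$ that vanishes on $\omega$ and is nonzero a.e.\ in $\widehat\Omega\setminus\omega$. Then $(T-t)(\varphi_0+\dist(t,I)\varphi_1)$ has the required properties, because $\dist(\cdot,I)$ takes each positive value finitely often.
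\end{proof}

\section{Optimal solutions with equal first-order data}

Put $K=3z_+^2/z_-^2$ and fix distinct times $t_0,\dots,t_n\in I_1$. In this section and the next, $\tau>0$ is sufficiently small. Constants and Landau symbols in $\tau$ are uniform in all the other variables introduced below; a constant that depends on $\tau$ is written $C_\tau$. Define
\[
R_m=\omega\times(t_m,t_m+K\tau),\quad F_m=\omega\times(t_m+K\tau,t_m+(K+1)\tau),\quad R=\bigcup_mR_m.
\]
The set $F_m$ will serve to adjust the value of $j$ at the $m$-th solution, and $R_m$ to adjust its second-order coefficient.

We first freeze the control outside $E$. Let $\varphi_E$ be given by Lemma \ref{field} for $I=[0,\epsilon]$, and set
\[
\Xi=\rho\sin(\pi kt/T)\varphi_E\in Z,\qquad v_\Xi=-b\sign\Xi,\qquad\widehat w^m=w^m+v_\Xi.
\]
Choose $\rho=\rho(\tau)$ so large that $\{|\Xi|<1/\tau\}\setminus E$ has measure at most $\tau^2$ for every integer $k\ge1$. As $k\to\infty$, we have $\Xi\rightharpoonup0$ in $X$ and $v_\Xi\rightharpoonup0$ in $L^2$. By Lemmas \ref{wp} and \ref{osc}, we can choose $k=k(\tau)$ so that
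\begin{equation}\label{pin}
[\Xi]\le\tau,\qquad\|S(\widehat w^m)-S(w^m)\|_W\le\tau,\qquad v_\Xi\rightharpoonup0\ \text{ as }\tau\to0.
\end{equation}

For an open interval $I$ let $\chi_I(t)=\min\{1,\tau^{-2}\dist(t,\mathbb R\setminus I)\}$. Put
\[
\chi_m=\chi_{(t_m-\tau^2,\,t_m+(K+1)\tau)},\qquad\chi_m^F=\chi_{(t_m+K\tau,\,t_m+(K+1)\tau)}.
\]
Obtain $\widetilde\Lambda^0,\widetilde g_l\in Z$ from $\Lambda^0,g_l$ by replacing each $\mathbf 1_{I_l}$ with $\chi_{I_l}$ and then multiplying by $1-\sum_m\chi_m$. Let $\Sigma$ be the union of $\{|\Xi|<1/\tau\}\setminus E$ and the set of points of $\widehat Q$ at which one of $\chi_{I_l},\chi_m,\chi_m^F$ lies strictly between $0$ and $1$. With $\A_m=R_m\cup F_m\cup\Sigma$ we have
\[
|\Sigma|=O(\tau^2),\qquad|\A_m|=O(\tau),\qquad\Sigma\cap R=\emptyset .
\]

The parameters of the construction are
\[
\psi\in\OO=\{\psi\in Z:\|\psi\|_Y<\tau\},\qquad\mathbf c=(c_0,\dots,c_n,d_1,\dots,d_n)\in[-1,1]^{2n+1},
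\]
and $|\mathbf c|$ denotes the maximum norm. The unknown $\mathbf p=(p^0,\dots,p^n)$ ranges over the closed set $\mathcal P\subset W^{n+1}$ defined by $\|p^m-p_0^m\|_W\le\tau^{1/4}$. Set
\begin{align*}
h&=\psi-\frac{\gamma b}4\sum_mc_m\chi_m^F\varphi_1+\tau^{1/2}\sum_ld_l\widetilde g_l,\\
\Lambda&=\Xi+\widetilde\Lambda^0+h-\gamma b\sum_m\big(\chi_m-\tfrac12\chi_m^F\big)\varphi_1-\sum_m\chi_mp^m,\\
\lambda^m&=\Lambda+p^m,\qquad u^m=\Pi(-\lambda^m/\gamma).
\end{align*}
Then, almost everywhere,
\begin{equation}\label{shape}
\begin{aligned}
\lambda^m&=-\gamma b+\psi&&\text{on }R_m,\\
\lambda^m&=-\gamma b\big(\tfrac12+\tfrac14c_m\big)+\psi&&\text{on }F_m\setminus\Sigma,\\
|\lambda^m|&\ge2\gamma b&&\text{outside }\A_m,
\end{aligned}
\end{equation}
and outside $\A_m$ the sign of $\lambda^m$ does not depend on $(\psi,\mathbf c,\mathbf p)$. The first two lines hold by definition. For the third, consider a point outside $\Sigma$. If it is not in $E$, then $\lambda^m=\Xi+O(1)$. If it is in $R_l\cup F_l$ with $l\ne m$, then $|\lambda^m-(p_0^m-p_0^l)|\le\gamma b+o(1)$. If it is in $E\setminus\bigcup_l\A_l$, then $\lambda^m=\Lambda^0+p_0^m+o(1)$. Now use Proposition \ref{base}(ii). This also shows that
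\begin{equation}\label{near}
u^m=\widehat w^m\quad\text{outside a set of measure }O(\tau).
\end{equation}

Since $p_0^m\in C([0,T];V^3)$ and $\|\chi_mp\|_X\le C\tau^{1/4}\|p\|_W$, we have
\begin{equation}\label{size}
\|\Lambda-\Xi-\Lambda^0\|_X=O(\tau^{1/2}),\qquad\|\Lambda-\Xi\|_\infty=O(1).
\end{equation}
Together with \eqref{N1} and $[\Xi]\le\tau$, this gives
\begin{equation}\label{unif}
\|N(\Lambda,u)\|_W+\|N_u(\Lambda,u)\|_{\mathcal L(L^2,W)}\le C\qquad(u\in U).
\end{equation}
In what follows, the prefix $\delta$ denotes the difference between the values of a quantity for two choices of the variables.

\begin{lemma}\label{fix}
For each $(\psi,\mathbf c)$ there is a unique $\mathbf p\in\mathcal P$ with $p^m=N(\Lambda,u^m)$ for all $m$. For this $\mathbf p$ we have $\Lambda\in Z$ and
\begin{equation}\label{lip}
\|\delta\mathbf p\|_W+\|\delta\Lambda\|_X+\|\delta u^m\|\le C\|\delta h\|_X.
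\end{equation}
\end{lemma}
\begin{proof}
By \eqref{N2}, \eqref{N3}, \eqref{pin}, \eqref{near} and \eqref{size}, $\|N(\Lambda,u^m)-p_0^m\|_W=O(\tau^{1/2})$. So $\mathbf p\mapsto(N(\Lambda,u^m))_m$ maps $\mathcal P$ into itself. Since $\delta u^m$ vanishes outside $\A_m$, estimates \eqref{N2} and \eqref{unif} give
\[
\|\delta N(\Lambda,u^m)\|_W\le C(\|\delta\Lambda\|_X+\|\delta u^m\|)\le C\|\delta h\|_X+C\tau^{1/4}\|\delta\mathbf p\|_W.
\]
The contraction principle yields the fixed point and \eqref{lip}. Finally, $p^m\in Z$ because $N$ takes values in $Z$, and hence $\Lambda\in Z$.
\end{proof}

From now on $\mathbf p$ is this fixed point, so every $u^m$ satisfies \eqref{foc} with $\kappa=0$. The number $j_*=j(b-\frac b2\mathbf 1_{F_m})$ does not depend on $m$.

\begin{lemma}\label{tie}
For each $\psi\in\OO$ there is a unique $\mathbf c\in[-1,1]^{2n+1}$ such that
\[
J_\Lambda(u^0)=\dots=J_\Lambda(u^n),\qquad j(u^0)=\dots=j(u^n)=j_*.
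\]
With this choice of $\mathbf c$,
\begin{equation}\label{dep}
\|\delta\Lambda\|_X+\|\delta u^m\|+\|\delta\lambda^m-\delta\psi\|_\infty\le C_\tau\|\delta\psi\|_X.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\psi$ and put $G_m=J_\Lambda(u^m)-J_\Lambda(u^0)$.

\textbf{Step 1: dependence on $\mathbf c$.} By \eqref{lip}, $\|\delta\mathbf p\|_W\le C\tau^{1/2}|\delta\mathbf c|$. By \eqref{shape}, $\delta u^m$ equals $\frac b4\delta c_m$ on $F_m\setminus\Sigma$, is $O(|\delta\mathbf c|)$ on $\Sigma$, and vanishes elsewhere. The mean value theorem gives $\delta j(u^m)=(\zeta,\delta u^m)$, with $\zeta$ a subgradient at a point of the segment joining the two controls. Lemma \ref{sub}(ii) applies at that point. Hence
\begin{equation}\label{dj}
\delta j(u^m)=\tfrac b4|\omega|\tau z\,\delta c_m+O(\tau^2)|\delta\mathbf c|\quad\text{for some }z\in[z_-,z_+].
\end{equation}

By \eqref{size} and \eqref{unif}, both $\lambda^m$ and the gradient of $J_\Lambda$ at any point of $U$ equal $\Xi+O(1)$ in the supremum norm. In particular $u^m=v_\Xi$ wherever $|\Xi|$ exceeds a fixed constant, so the gradient is bounded on the support of $\delta u^m$. The change of $u^m$ therefore contributes $O(\tau)|\delta\mathbf c|$ to $\delta J_\Lambda(u^m)$. Furthermore,
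\[
\delta\Lambda=\tau^{1/2}\sum_l\delta d_l\,\widetilde g_l+O(\tau)|\delta\mathbf c|\quad\text{in }L^1(0,T;H).
\]
As $\tau\to0$ we have $\widetilde g_l\to g_l$, $u^m-u^0\to w^m-w^0$ and $\B(u^m)\to\B(w^m)$ in $L^2$. So \eqref{JL} and Proposition \ref{base}(iii) give
\begin{equation}\label{dG}
\delta G_m=\tau^{1/2}\big(\delta d_m+o(1)|\delta\mathbf c|\big),\qquad1\le m\le n.
\end{equation}

\textbf{Step 2: the values at $\mathbf c=0$.} Redefine $u^m$ to be $b/2$ on $F_m$ and $b$ on $\A_m\setminus F_m$. The new control has $j=j_*$. It differs from $u^m$ by $O(\tau)$ on $\A_m\setminus\Sigma$ and by $O(1)$ on $\Sigma$. As in Step 1, $j(u^m)=j_*+O(\tau^2)$.

At $\mathbf c=0$ we have $\Lambda-\Xi-\Lambda^0=O(\tau)$ in $L^1(0,T;H)$. Also $(\Xi,u^m-v_\Xi)=O(\tau^2)$, since the integrand is bounded and supported in $\Sigma$. The gradient of $J_{\Lambda^0}$ is bounded in the supremum norm on $U$. Using \eqref{near} and \eqref{pin}, we obtain
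\begin{align*}
J_\Lambda(u^m)&=J_{\Lambda^0}(\widehat w^m)+(\Xi,v_\Xi)+O(\tau)\\
&=J_{\Lambda^0}(w^m)+\tfrac\gamma2\|v_\Xi\|^2+(\Lambda^0+\Xi,v_\Xi)+O(\tau).
\end{align*}
Thus $G_m=O(\tau)$.

\textbf{Step 3: conclusion.} Consider the map that replaces $c_m$ and $d_m$ by
\[
c_m-\frac{4(j(u^m)-j_*)}{b|\omega|\tau z_+}\qquad\text{and}\qquad d_m-\tau^{-1/2}G_m.
\]
By \eqref{dj} and \eqref{dG}, its Lipschitz constant is at most $1-z_-/z_++o(1)$. By Step 2, it moves the origin by $o(1)$. So it is a contraction of the cube, and its fixed point is the required $\mathbf c$. For fixed $\tau$, \eqref{lip} shows that the map is Lipschitz in $\psi$ for the norm of $X$. Hence $|\delta\mathbf c|\le C_\tau\|\delta\psi\|_X$, and \eqref{dep} follows from \eqref{lip} and the definition of $\lambda^m$.
\end{proof}

Henceforth $\Lambda,\lambda^m,u^m$ are functions of $\psi\in\OO$ alone. Let
\[
U_m=\{u\in U:\|u-\widehat w^m\|\le\rho_0\}.
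\]
By \eqref{near} and \eqref{unif}, we can fix $\rho_0>0$, independent of $\tau$, so that these sets have positive mutual distances, $\|u^m-\widehat w^m\|\le\rho_0/2$, and
\begin{equation}\label{well}
\|N(\Lambda,u)-p^m\|_\infty\le\gamma b/2\qquad(u\in U_m).
\end{equation}
Estimate \eqref{unif} also gives, for $u\in U$, $v\in L^2$ and every set $\A$ with $|\A|\le2|\A_m|$,
\begin{equation}\label{small}
\|\mathbf 1_{\A}N_u(\Lambda,u)v\|\le C\tau^{1/2}\|v\|\le\tfrac\gamma2\|v\|.
\end{equation}

\begin{proposition}\label{glob}
For every $\psi\in\OO$, the minimizers of $J_\Lambda$ in $U$ are exactly $u^0,\dots,u^n$. Their states are distinct, and $J_\Lambda''(u^m)v^2\ge\frac\gamma2\|v\|^2$ for every $v$ that vanishes where $\lambda^m+\gamma u^m\ne0$.
\end{proposition}
\begin{proof}
Let $u$ be a minimizer. By \eqref{foc}, \eqref{size} and \eqref{unif}, $u=v_\Xi$ outside $E\cup\Sigma$. Uniformly on $U$ we have $J_\Lambda=J_{\Lambda^0}+(\Xi,\cdot)+o(1)$, and $(\Xi,u)\ge(\Xi,\widehat w^0)$. Hence $J_{\Lambda^0}(u)\le J_{\Lambda^0}(\widehat w^0)+o(1)$.

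The functional $J_{\Lambda^0}-\frac\gamma2\|\cdot\|^2$ is uniformly continuous for the weak topology of $U$, and $v_\Xi\rightharpoonup0$. Subtracting $\frac\gamma2\|v_\Xi\|^2$ from both sides, we get $J_{\Lambda^0}(\mathbf 1_Eu)\le J_{\Lambda^0}(w^0)+o(1)$. By Lemma \ref{comp} and Proposition \ref{base}(i), $u$ lies in some $U_m$ once $\tau$ is small.

Now \eqref{foc}, \eqref{shape} and \eqref{well} give $u=u^m$ outside $\A_m$. Subtracting the equations \eqref{foc} for $u$ and $u^m$ and using \eqref{small}, we find $\|u-u^m\|\le\frac12\|u-u^m\|$. So $u=u^m$. By Lemma \ref{tie}, all the $u^m$ are minimizers.

The states $S(u^m)$ tend to $S(w^m)$ as $\tau\to0$. These are distinct because the $Pw^m$ are distinct, as one sees by testing with $\varphi_1$. Finally, $|\lambda^m+\gamma u^m|\ge\gamma b$ outside $\A_m$, so the last assertion follows from \eqref{small}.
\end{proof}

\section{Second-order expansion of the optimal values}

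Let $\mathfrak v_m(\kappa)=\min_{U_m}(J_\Lambda+\kappa j)$.

\begin{lemma}\label{branch}
Let $\psi\in\OO$. For all sufficiently small $\kappa\ge0$, the minimum $\mathfrak v_m(\kappa)$ is attained at a unique point $u_\kappa^m$. This point satisfies \eqref{foc} and is Lipschitz in $\kappa$, and $u_0^m=u^m$.
\end{lemma}
\begin{proof}
By Lemma \ref{comp}, the minimizers tend to $u^m$ as $\kappa\to0$. They are therefore local minimizers in $U$ and satisfy \eqref{foc}. By \eqref{shape} and \eqref{well}, they equal $u^m$ outside $\A_m\cup\{\kappa|\zeta|>\gamma b/2\}$. The second set has measure $O(\kappa^2)$, since the subgradients of $j$ are bounded in $L^2$. So minimizers $u,u'$ for small $\kappa,\kappa'$ differ on a set of measure at most $2|\A_m|$. Adding their variational inequalities and using \eqref{small}, we obtain
\[
\tfrac\gamma2\|u-u'\|^2\le(\kappa-\kappa')(j(u')-j(u))\le C|\kappa-\kappa'|\,\|u-u'\|.\qedhere
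\]
\end{proof}

\begin{definition}
An element $\psi\in\OO$ is \emph{regular} if, for every $m$, the set where $\lambda^m\in\{-\gamma b,0,\gamma b\}$ is contained in $R$ up to a null set. It has \emph{type} $(s_0,\dots,s_n)\in[0,K\tau]^{n+1}$ if, a.e.\ on each $R_m$, we have $\psi<0$ for $t<t_m+s_m$ and $\psi=0$ for $t>t_m+s_m$.
\end{definition}

Let $\psi$ be regular. By \eqref{shape}, $u^m\ne0$ a.e., so $\partial j(u^m)$ has a single element $\zeta^m$. For any $s\in[0,K\tau]$, define a pointwise operator $\pi$ on $L^2$ by
\[
\pi f=\begin{cases}
f&\text{on }\{|\lambda^m|<\gamma b\}\setminus R_m,\\
\min\{f,0\}&\text{on }R_m\cap\{t>t_m+s\},\\
0&\text{elsewhere}.
\end{cases}
\]
Since $\pi f=0$ outside $\A_m$, \eqref{small} shows that the right side of
\begin{equation}\label{lin}
v=\pi\big(-\gamma^{-1}(N_u(\Lambda,u^m)v+\zeta^m)\big)
\end{equation}
is a contraction in $v$ with constant $1/2$. We put $q_m(\psi,s)=(\zeta^m,v)$, where $v$ is the solution.

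\begin{proposition}\label{second}
Let $q_*=-2\gamma^{-1}z_+^2|\omega|\tau$.
\begin{enumerate}
\item[(i)] If $\psi$ is regular and has type $(s_0,\dots,s_n)$, then, as $\kappa\to0$,
\[
\mathfrak v_m(\kappa)=\min_UJ_\Lambda+\kappa j_*+\tfrac12\kappa^2q_m(\psi,s_m)+o(\kappa^2).
\]
\item[(ii)] The function $q_m$ is continuous on $\{\psi\in\OO:\psi\text{ regular}\}\times[0,K\tau]$.
\item[(iii)] For every regular $\psi$, $q_m(\psi,0)<q_*<q_m(\psi,K\tau)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By \eqref{shape}, the operator $\pi$ with $s=s_m$ is the directional derivative of the Lipschitz map $\Pi:L^2\to L^2$ at $-\lambda^m/\gamma$. The quotients $v_\kappa=(u_\kappa^m-u^m)/\kappa$ are bounded. Let $v$ be their weak limit along some sequence $\kappa\to0$. Since $N_u(\Lambda,u^m)$ is compact on $L^2$,
\[
\kappa^{-1}\big(N(\Lambda,u_\kappa^m)-N(\Lambda,u^m)\big)\to N_u(\Lambda,u^m)v\quad\text{in }L^2
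\]
along that sequence. The subgradients $\zeta_\kappa$ in \eqref{foc} tend to $\zeta^m$ by Lemma \ref{sub}(i). Taking difference quotients in \eqref{foc}, we see that $v$ solves \eqref{lin}. This solution is unique, so the whole family $v_\kappa$ converges weakly to it. From
\[
(\zeta^m,v_\kappa)\le\kappa^{-1}(j(u_\kappa^m)-j_*)\le(\zeta_\kappa,v_\kappa)
\]
we get $j(u_\kappa^m)=j_*+\kappa q_m(\psi,s_m)+o(\kappa)$. The difference quotient of $\mathfrak v_m$ between $\kappa$ and $\kappa'$ lies between $j(u_\kappa^m)$ and $j(u_{\kappa'}^m)$. Hence $\mathfrak v_m'(\kappa)=j(u_\kappa^m)$, and integration gives (i).

(ii) Let $(\psi_k,s_k)\to(\psi,s)$ with $\psi_k$ and $\psi$ regular. By \eqref{dep}, the functions $\lambda^m$ converge uniformly, the operators $N_u(\Lambda,u^m)$ converge in norm, and the $\zeta^m$ converge in $L^2$. Since $\psi$ is regular, $|\lambda^m|\ne\gamma b$ a.e.\ outside $R_m$. Thus $\pi_kf\to\pi f$ in $L^2$ for every $f$. The contractions in \eqref{lin} converge pointwise, and so their fixed points converge.

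(iii) By Lemma \ref{sub}(ii), $\|\mathbf 1_{\A_m}\zeta^m\|=O(\tau^{1/2})$, and hence $\|v\|=O(\tau^{1/2})$. Put $v_0=\pi(-\zeta^m/\gamma)$. By \eqref{small}, $\|v-v_0\|=O(\tau)$. Therefore
\[
q_m(\psi,s)=(\zeta^m,v_0)+O(\tau^{3/2})=-\gamma\|v_0\|^2+O(\tau^{3/2}).
\]
For $s=0$ we have $|v_0|\ge z_-/\gamma$ on $R_m\setminus\Sigma'$, where $|\Sigma'|=O(\tau^2)$. So
\[
q_m(\psi,0)\le-\gamma^{-1}z_-^2K|\omega|\tau+o(\tau)=\tfrac32q_*+o(\tau).
\]
For $s=K\tau$ the function $v_0$ vanishes outside $F_m\cup\Sigma$. So $q_m(\psi,K\tau)\ge\frac12q_*-o(\tau)$.
\end{proof}

We now fix $\tau$ once and for all. Let $Z_R=\{\psi\in Z:\psi=0\text{ on }R\}$. Adding an element of $Z_R$ does not change the type.

\begin{lemma}\label{gen}
For every $\psi_0\in\OO$, the regular elements are dense in $(\psi_0+Z_R)\cap\OO$.
\end{lemma}
\begin{proof}
Lemma \ref{field} provides $\varphi_R\in Z_R$ that is nonzero a.e.\ outside $R$. Up to a null set, $\widehat Q\setminus R$ is covered by countably many sets
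\[
G=\{|\varphi_R|\ge1/i\}\cap(\widehat\Omega\times I),\qquad i\in\mathbb N,
\]
where the interval $I$ is so short that some Lipschitz function $\vartheta(t)$, equal to $1$ on $I$, satisfies $C_\tau\|\vartheta\varphi_R\|_X<1/i$. Here $C_\tau$ is the constant in \eqref{dep}.

Fix $G$, $m$ and $\ell\in\{-\gamma b,0,\gamma b\}$. Along any segment $a\mapsto\psi+a\vartheta\varphi_R$ in $\OO$, \eqref{dep} shows that $\lambda^m$ is strictly monotone in $a$ at each point of $G$. The sets $G\cap\{\lambda^m=\ell\}$ are thus disjoint for different $a$, and all but countably many are null. Moreover, the measure of $G\cap\{\lambda^m=\ell\}$ is upper semicontinuous in $\psi$. So it vanishes on a dense $G_\delta$ subset of $(\psi_0+Z_R)\cap\OO$. Baire's theorem completes the proof.
\end{proof}

\section{Instability with respect to the sparsity parameter}

We call $u\in U$ an \emph{$e$-solution} of $(\mathbf P_\kappa)$ if $\J_\kappa(u)\le\min_U\J_\kappa+e$.

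\begin{theorem}\label{main}
In the setting of Section 1, fix $j\in\{j_1,j_2,j_3\}$, an integer $n\ge1$ and a function $e:(0,1)\to[0,\infty)$ with $e(\kappa)=o(\kappa^2)$ as $\kappa\to0$. There are a target $y_d\in L^2(Q)^3$ and a sequence $\kappa_k\downarrow0$ with the following properties, where $m(k)$ is the remainder of $k$ modulo $n+1$.
\begin{enumerate}
\item Problem $(\mathbf P)$ has exactly $n+1$ global solutions $\bar u^0,\dots,\bar u^n$. Their states are distinct, and each satisfies the strong second-order condition
\[
\J''(\bar u^m)v^2\ge\tfrac\gamma2\|v\|^2\quad\text{for all }v\text{ vanishing where }\nabla\J(\bar u^m)\ne0.
\]
\item If $u_k$ is any $e(\kappa_k)$-solution of $(\mathbf P_{\kappa_k})$, then $\|u_k-\bar u^{m(k)}\|\to0$.
\item For large $k$, $(\mathbf P_{\kappa_k})$ has a unique global solution, and its distance from $\bar u^{m(k)}$ is $O(\kappa_k)$.
\end{enumerate}
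In particular, for every family $(u_\kappa)_{0<\kappa<1}$ of global solutions, or of $e(\kappa)$-solutions, neither the controls nor their states converge weakly in $L^2(Q)^3$ as $\kappa\to0$.
\end{theorem}

The proof needs one more lemma. Call $\psi\in\OO$ \emph{admissible} if it is regular, has a type $(s_0,\dots,s_n)$, and satisfies $q_m(\psi,s_m)<q_*$ for all $m$. By Proposition \ref{second}(iii), the regular elements of $Z_R\cap\OO$ are admissible, and such elements exist by Lemma \ref{gen}.

\begin{lemma}\label{switch}
Let $\psi$ be admissible and $0\le l\le n$. Every neighbourhood of $\psi$ in $Z$ contains an admissible $\psi'$ whose type $(s_0',\dots,s_n')$ satisfies $q_l(\psi',s_l')<q_m(\psi',s_m')$ for all $m\ne l$.
\end{lemma}
\begin{proof}
Put $s_l'=s_l$. For $m\ne l$ we have $q_m(\psi,s_m)<q_*<q_m(\psi,K\tau)$. By the intermediate value theorem there is $s_m'\in(s_m,K\tau)$ with
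\begin{equation}\label{order}
q_l(\psi,s_l')<q_m(\psi,s_m')<q_*.
\end{equation}
For every small $a>0$, the field
\[
\psi-a\sum_{m\ne l}\chi_{(t_m+s_m,\,t_m+s_m')}\varphi_1
\]
belongs to $\OO$ and has type $(s_0',\dots,s_n')$. By Lemma \ref{gen}, there are regular $\psi'$ of this type arbitrarily close to $\psi$. By Proposition \ref{second}(ii), the inequalities \eqref{order} persist with $\psi'$ in place of $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
To each $\psi\in\OO$ we attach the target $y_d=-L^*\Lambda\in L^2(0,T;H)$. By \eqref{target} and Proposition \ref{glob}, assertion (1) holds for every $\psi$, with $\bar u^m=u^m$. Lemma \ref{comp} also gives
\begin{equation}\label{gap}
\inf_{U\setminus\bigcup_mU_m}\J>\min_U\J.
\end{equation}

We construct numbers $\kappa_k$ and nested closed balls $\OO_k\subset\OO$ of $Z$, with admissible centres, such that for $k\ge1$
\begin{equation}\label{win}
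\inf_{U\setminus U_{m(k)}}\J_{\kappa_k}>\min_U\J_{\kappa_k}+e(\kappa_k)\qquad\text{for all }\psi\in\OO_k.
\end{equation}
Start with $\kappa_0=1$ and any closed ball $\OO_0\subset\OO$ with admissible centre. Given $\OO_{k-1}$, apply Lemma \ref{switch} to its centre with $l=m(k)$. This gives an admissible $\psi_k$ in the interior of $\OO_{k-1}$. For $\psi_k$, Proposition \ref{second}(i) yields $c>0$ such that
\[
\mathfrak v_m(\kappa)\ge\mathfrak v_{m(k)}(\kappa)+c\kappa^2\qquad\text{for }m\ne m(k)\text{ and small }\kappa.
\]
Since $e(\kappa)=o(\kappa^2)$, this and \eqref{gap} show that the inequality in \eqref{win} holds at $\psi_k$ for some positive $\kappa_k<\kappa_{k-1}/2$. By \eqref{dep}, $J_\Lambda$ depends continuously on $\psi$, uniformly on $U$. So the inequality holds on a closed ball $\OO_k\subset\OO_{k-1}$ with centre $\psi_k$ and positive radius at most $1/k$.

As $Z$ is complete, the balls have a common point. We take the corresponding target, for which \eqref{win} holds for all $k$. An $e(\kappa_k)$-solution $u_k$ then lies in $U_{m(k)}$. The sequence $(u_k)$ is minimizing for $\J$, so Lemma \ref{comp} gives (2). Assertion (3) follows from Lemma \ref{branch}.
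\end{proof}

\begin{corollary}\label{jumps}
Fix $j\in\{j_1,j_2,j_3\}$ and $k_0\in\mathbb N$. There is a nonempty open set of targets in $L^2(Q)^3$, and hence a target in $C_c^\infty(Q)^3$, for which every selection $\kappa\mapsto\bar u_\kappa\in L^2(Q)^3$ of global solutions has at least $k_0$ discontinuities in $(0,1)$.
\end{corollary}
\begin{proof}
Take the target of Theorem \ref{main} with $e=0$. Choose $k_1\ge1$ so that the gap in \eqref{gap} exceeds $\kappa_{k_1}\max_Uj$. This inequality, and those in \eqref{win} for $k_1\le k\le k_1+2k_0$, persist for all nearby targets. For these targets and $\kappa\le\kappa_{k_1}$, all global solutions lie in the separated sets $U_m$. Every selection is therefore discontinuous somewhere in $[\kappa_{k+1},\kappa_k]$, for each $k$ with $k_1\le k<k_1+2k_0$. Among these intervals, $k_0$ are pairwise disjoint.
\end{proof}

It remains to show that the tolerance in Theorem \ref{main} cannot be enlarged. Let $C_{\bar u}$ be the cone of those $v$ with $\J'(\bar u)v=0$ such that $v\ge0$ where $\bar u=-b$ and $v\le0$ where $\bar u=b$. Its elements vanish where $\nabla\J(\bar u)\ne0$. The second-order sufficient condition used in \cite{G} is
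\begin{equation}\label{ssc}
\J''(\bar u)v^2>0\qquad\text{for all }v\in C_{\bar u}\setminus\{0\},
\end{equation}
and it follows from the condition in Theorem \ref{main}(1). The next statement is an instance of standard second-order perturbation analysis \cite[Chapter 4]{BS}; we include the short proof.

\begin{proposition}\label{upper}
Let $j\in\{j_1,j_2,j_3\}$ and $y_d\in L^2(Q)^3$, and suppose that every global solution of $(\mathbf P)$ satisfies \eqref{ssc}. Then there are a global solution $\bar u$ of $(\mathbf P)$ and controls $u_\kappa\in U$ with
\[
\|u_\kappa-\bar u\|=O(\kappa),\qquad\J_\kappa(u_\kappa)=\min_U\J_\kappa+o(\kappa^2).
\]
Consequently, Theorem \ref{main} fails for $e(\kappa)=c\kappa^2$, however small $c>0$ is.
\end{proposition}
\begin{proof}
The functional $\J$ is of class $C^2$ on $L^2$, and its Hessian is $\gamma I$ plus a compact operator. Hence \eqref{ssc} implies $\J(u)\ge\J(\bar u)+c_0\|u-\bar u\|^2$ for some $c_0>0$ and all $u\in U$ near $\bar u$ \cite[Section 3.3]{BS}. The solutions of $(\mathbf P)$ are thus isolated, and by Lemma \ref{comp} they are finite in number.

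Put $\mathfrak v(\kappa)=\min_U\J_\kappa$. For small $\kappa$, a global solution $\bar u_\kappa$ is close to some solution $\bar u$ of $(\mathbf P)$, and
\[
c_0\|\bar u_\kappa-\bar u\|^2\le\kappa(j(\bar u)-j(\bar u_\kappa))\le C\kappa\|\bar u_\kappa-\bar u\|.
\]
Therefore $\|\bar u_\kappa-\bar u\|=O(\kappa)$ and $\mathfrak v(\kappa)=\mathfrak v(0)+\kappa j(\bar u)+O(\kappa^2)$. For small $\kappa$ this forces $j(\bar u)=j_0$, the least value of $j$ on the solutions of $(\mathbf P)$.

Choose a sequence $\kappa\to0$ along which $\kappa^{-2}(\mathfrak v(\kappa)-\mathfrak v(0)-\kappa j_0)$ tends to its lower limit $\ell$, the solution $\bar u$ is fixed, and $v_\kappa=(\bar u_\kappa-\bar u)/\kappa\rightharpoonup v$. By Taylor's formula and the convexity of $j$,
\[
\kappa^{-1}\J'(\bar u)v_\kappa+\tfrac12\J''(\bar u)v_\kappa^2+j'(\bar u;v_\kappa)\le\ell+o(1).
\]
The first term is nonnegative and the other two are bounded. So $v\in C_{\bar u}$, and weak lower semicontinuity gives $\frac12\J''(\bar u)v^2+j'(\bar u;v)\le\ell$.

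Now set $u_\kappa=\Pi(\bar u+\kappa v)$ for all $\kappa>0$. Then $u_\kappa=\bar u+\kappa v+o(\kappa)$ in $L^2$, and $\J'(\bar u)(u_\kappa-\bar u)=0$. It follows that
\[
\J_\kappa(u_\kappa)\le\mathfrak v(0)+\kappa j_0+\kappa^2\ell+o(\kappa^2)\le\mathfrak v(\kappa)+o(\kappa^2).\qedhere
\]
\end{proof}

\end{document}
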